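# Conservative Safety Critics Need No Trust Region

Claude

*Autonomous unpublished manuscript*

## Abstract

A safe exploration method must bound the failure probability of a policy before running it. For Conservative Safety Critics (CSC), Bharadhwaj et al. (2021) bound this probability by the safety threshold, a sampling error and a trust-region term of order $\sqrt\delta$, minus an overestimation term that is not controlled under function approximation. We show that the last two terms can be replaced by $4K\mathcal E/(1-\gamma)^2$. Here $\mathcal E$ is the excess loss of the critic on the old policy's data, and $K=e^{1/\alpha}-1$ for a conservative weight $\alpha\ge1-\gamma$. The bound needs no trust region, no coverage assumption and no assumption on the critic's function class, and it is quadratic in the critic's error. We prove that its coefficient is optimal up to a universal constant, for every $\alpha$, at long horizons. For critics fitted to $n$ transitions, the statistical error that depends on the new policy is $O(1/n)$.

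## 1 Introduction

A reinforcement learning (RL) agent that controls a physical system pays for its mistakes during training. It therefore has to judge the risk of each new policy using data gathered by older ones. This is hardest where the new policy goes somewhere the old one rarely did, because a learned risk estimate can be arbitrarily wrong there.

CSC (Bharadhwaj et al., 2021) addresses this with a safety critic that is biased upwards by conservative Q-learning (CQL; Kumar et al., 2020). Its main result, Theorem 1, bounds the failure probability after an update by

$$
V_C^{\pi_{\rm new}}(\mu)\le\chi+\zeta-\frac{\Delta}{1-\gamma}+\frac{\sqrt{2\delta}\,\gamma\,\epsilon_C}{(1-\gamma)^2}.\tag{1}
$$

Here $\chi$ is the threshold, $\zeta$ a sampling error, $\delta$ the KL radius, $\epsilon_C$ the largest absolute expected advantage, and $\Delta$ the amount by which the critic overestimates the advantage. Safety requires $\Delta$ to outweigh the last term. The condition on the CQL weight given for this comes from the tabular theory, and it diverges when the policy barely changes at some state. The authors name function approximation error as something their theory does not account for.

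Later trust-region bounds reduce the dependence on the horizon, but still charge for the size of the step (Li et al., 2025; Qi et al., 2026). Analyses that allow function approximation typically assume that the data cover the new policy (Munos & Szepesvári, 2008), or that the critic class is accurate away from the data (Cheng et al., 2022).

In this paper we show that the conservative penalty controls distribution shift by itself. For the critic objective and safety constraint of CSC, we prove

$$
V_C^{\pi_{\rm new}}(\mu)\le\chi+\zeta+\frac{4K\,\mathcal E}{(1-\gamma)^2},\qquad K=(e^{1/\alpha}-1)\max\Big\{1,\frac{1-\gamma}{\alpha}\Big\},\tag{2}
$$

where $\mathcal E$ is the amount by which the critic's own loss could still be lowered. This holds for every weight $\alpha>0$ and for steps of any size (Theorem 1). Our other contributions are a matching lower bound (Theorem 2), a bound on how restrictive the constraint is (Theorem 3), and a finite-sample version with a $1/n$ rate (Theorem 4).

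## 2 Preliminaries

**Constrained MDPs.** The state and action spaces are standard Borel, and all functions are measurable. The transition kernel is $P$, the initial distribution is $\mu$, the discount is $\gamma\in(0,1)$, and $H=1/(1-\gamma)$. Each transition emits a failure indicator $c\in\{0,1\}$. A failure leads to an absorbing, cost-free state $\bot$. Thus

$$V_C^\pi(s)=\mathbb E_\pi\Big[\sum_{t\ge0}\gamma^tc_t\,\Big|\,s_0=s\Big]\in[0,1]$$

is the probability of failure in an episode of geometric length with mean $H$. The corresponding action value is $Q_C^\pi$. The agent maximizes reward subject to $V_C^\pi(\mu)\le\chi$.

Throughout, $\pi$ is the old policy, $\pi'$ is the new one, and $\rho$ is the normalized discounted state distribution of $\pi$. We write $\pi g(s)=\mathbb E_{a\sim\pi(\cdot|s)}g(s,a)$, $Pu(s,a)=\mathbb E_{s'\sim P(\cdot|s,a)}u(s')$ and $u(\mu)=\mathbb E_{s\sim\mu}u(s)$. A plain $\mathbb E$ is over $s\sim\rho$ and $a\sim\pi$. Every bounded $u$ satisfies the flow identity

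$$
\gamma\,\mathbb E[Pu]=\mathbb E[u]-(1-\gamma)u(\mu).\tag{3}
$$

**Conservative Q-learning.** Let $\mathcal BQ=\mathbb E[c\mid s,a]+\gamma P\pi'Q$ be the Bellman operator of the new policy. Given a critic $\hat Q$, the CSC critic update minimizes an empirical version of

$$
\mathcal L(Q)=-\alpha\,\mathbb E[(\pi'-\pi)Q]+\tfrac12\,\mathbb E\big[(Q-\mathcal B\hat Q)^2\big].\tag{4}
$$

Suppose the ratio $w=\pi'/\pi$ exists and is square integrable. Completing the square shows that (4) is minimized by $\hat Q+r$, where

$$
r=\mathcal B\hat Q+\alpha(w-1)-\hat Q.\tag{5}
$$

We call $\varepsilon=(\mathbb E[r^2])^{1/2}$ the *critic error*. If $w$ is bounded, there is a unique bounded critic with $r=0$, which we denote by $Q_\alpha$.

## 3 The Certified Safe-Exploration Framework

**Policy learning.** Define the critic's prediction of the new failure probability by

$$
L(\hat Q)=V_C^\pi(\mu)+H\,\mathbb E[(\pi'-\pi)\hat Q].
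$$

Let $\hat V$ estimate $V_C^\pi(\mu)$, with error $\zeta=|\hat V-V_C^\pi(\mu)|$. CSC maximizes a reward surrogate subject to a KL constraint and to

$$
\hat V+H\,\mathbb E[(\pi'-\pi)\hat Q]\le\chi.\tag{6}
$$

We use only (6).

**Measuring the safety critic.** We allow any critic with $\|\hat Q\|_\infty\le U$ for some $U>0$ and with $\pi'\hat Q\ge0$. The second condition can be enforced by adding a function of the state, which does not change (6). Put $\bar U=1+\alpha+3U$. The *excess loss* is

$$
\mathcal E=\mathcal L(\hat Q)-\inf_{\|Q\|_\infty\le\bar U}\mathcal L(Q).\tag{7}
$$

It involves only transitions of the old policy. It is always finite, even if $\pi'$ takes actions that $\pi$ never takes. Whenever $\varepsilon$ is defined, $\mathcal E\le\varepsilon^2/2$.

**Executing rollouts.** CSC filters its actions by rejection sampling. Neither (4) nor (6) needs a policy density, so $\pi$ and $\pi'$ can be the filtered policies that are actually run. The data may also come from a replay buffer. A mixture of occupancy measures is the occupancy measure of a Markov policy (Altman, 1999). That policy then plays the role of $\pi$ in both (4) and (6).

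**Working from samples.** Run $n$ independent episodes of $\pi$ of geometric length, and let $\hat V$ be the fraction that fail. Their last transitions $(s_i,a_i,c_i,s_i')$ satisfy $s_i\sim\rho$ and $a_i\sim\pi$. Fix in advance a finite policy class $\Pi$ and a finite class $\mathcal F$ of critics bounded by $U$. Define

$$
\begin{aligned}
\hat{\mathcal L}(Q)&=\frac1n\sum_i\Big[\alpha\big(Q(s_i,a_i)-\pi'Q(s_i)\big)+\tfrac12\big(Q(s_i,a_i)-c_i-\gamma\pi'\hat Q(s_i')\big)^2\Big],\\
\hat L&=\hat V+\frac Hn\sum_i(\pi'-\pi)\hat Q(s_i),\\
\hat{\mathcal E}&=\hat{\mathcal L}(\hat Q)-\min_{Q\in\mathcal F}\hat{\mathcal L}(Q),\qquad
\mathcal E_{\mathcal F}=\min_{Q\in\mathcal F}\mathcal L(Q)-\inf_{\|Q\|_\infty\le\bar U}\mathcal L(Q).
\end{aligned}
$$

The quantity $\hat{\mathcal E}$ is the drop in training loss from one more critic update, so it is observable and vanishes at a fixed point. The quantity $\mathcal E_{\mathcal F}$ is the approximation error of the class on the data.

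**Overall algorithm.** Each epoch has three steps.

1. Collect $n$ episodes with $\pi$.
2. Use any optimizer, such as that of CSC, to propose $(\pi',\hat Q)\in\Pi\times\mathcal F$ with $\pi'\hat Q\ge0$.
3. Evaluate the right side of (10) below, using upper bounds for $\zeta$ and $\mathcal E_{\mathcal F}$. Switch to $\pi'$ if it is at most $\chi$, and otherwise keep $\pi$.

## 4 Theoretical Analysis

We first show that an unsafe update always leaves a trace in the critic's loss, and deduce the main theorem from this. All proofs are in Appendix A.

**Notation.** Let $\tau(s)$ be the total variation distance between $\pi(\cdot|s)$ and $\pi'(\cdot|s)$. For $B>0$, put

$$K_B=\frac{e^{B/\alpha}-1}{B}\max\Big\{1,\frac{B}{\alpha H}\Big\},$$

so that $K=K_1\ge1/\alpha$. For bounded functions $x$ and $g$ of $(s,a)$, put

$$\mathcal R_x(g)=\mathbb E\big[g\,(x-\gamma P\pi'x)\big]+\alpha\,\mathbb E[(\pi'-\pi)g].$$

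**Lemma 1.** *Let $x$ be bounded and $y=\pi'x$. Let $B>0$ and $M\ge1$ satisfy $y(s)\le B$ and $x(s,a)-\gamma y(s)\le\alpha(M-1)$ for all $s,a$. Then there are a function $f$ with $\|f\|_\infty\le Me^{B/\alpha}$ and a number $\Gamma\ge\frac12\mathbb E[\tau^2]$ such that*

$$
H\,\mathbb E[(\pi'-\pi)x]\le H\,\mathcal R_x(f)-\alpha\Gamma
\qquad\text{and}\qquad
\mathbb E[f^2]\le4\alpha K_B\Gamma.\tag{8}
$$

We apply the lemma to $x=Q_C^{\pi'}-\hat Q$. The left side of the first inequality is then the risk that the constraint misses, and $\mathcal R_x(f)$ is the rate at which the loss decreases in direction $f$. So any missed risk gives a descent direction of controlled size.

A standard argument would build this direction from the ratio of the two state distributions, which can be unbounded. We use $e^{y/\alpha}$ in its place. This is at most $e^{1/\alpha}$, because a nonnegative estimate cannot fall short of a probability by more than one.

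**Theorem 1 (Failure probability of the updated policy).** *Let $\alpha>0$, let $\pi,\pi'$ be any policies, and let $\|\hat Q\|_\infty\le U$ and $\pi'\hat Q\ge0$. Then*

$$
V_C^{\pi'}(\mu)\le L(\hat Q)-\frac\alpha4\,\mathbb E[\tau^2]+\frac{4K\,\mathcal E}{(1-\gamma)^2}.\tag{9}
$$

*In particular, every update that satisfies (6) satisfies (2).*

Unlike (1), this bound contains neither $\delta$ nor $\Delta$. Its last term tends to zero as the critic is fitted, with the weight and the step size held fixed. Since $\mathcal E\le\varepsilon^2/2$, it does so quadratically in the critic error. For the values $\alpha=0.5$ and $\gamma=0.99$ used with CSC, $K=e^2-1<6.4$.

No such bound holds at $\alpha=0$. Suppose the first action leads to a state of certain failure with probability $p$ under $\pi$ and with probability one under $\pi'$. For $\hat Q=0$, both $L$ and $\mathcal E$ are at most $p$, yet $V_C^{\pi'}(\mu)=\gamma$. The next result shows that (2) degrades at the right rate as $\alpha\to0$, and that a trust region does not improve its coefficient.

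**Theorem 2 (The bound is tight).** *Let $\alpha>0$, $\delta>0$ and $\chi\in(0,1)$. For every $\gamma$ sufficiently close to $1$, there are a finite CMDP, policies $\pi,\pi'$ and a critic with $\pi'\hat Q\ge0$ such that*

$$V_C^\pi(\mu)=L(\hat Q)=\chi,\qquad\mathbb E\big[D_{\rm KL}(\pi\|\pi')\big]\le\delta,$$

*and*

$$
V_C^{\pi'}(\mu)>\chi+\frac{K\,\varepsilon^2}{50(1-\gamma)^2}\ge\chi+\frac{K\,\mathcal E}{25(1-\gamma)^2}.
$$

*Moreover, $\varepsilon$ can be any sufficiently small positive number.*

A constraint could be safe merely by rejecting every update, so we also bound $L$ from above. Let

$$D=\mathbb E_{\pi'}\sum_{t\ge0}\gamma^t\big(w(s_t,a_t)-1\big)$$

be the discounted sum of Pearson divergences along trajectories of $\pi'$ started from $\mu$.

**Theorem 3 (The price of conservatism).** *Suppose $w$ is bounded. Then $\pi'Q_\alpha\ge0$ and $L(Q_\alpha)=V_C^{\pi'}(\mu)+\alpha D$. Every bounded critic with $\pi'\hat Q\le B$ satisfies*

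$$
L(\hat Q)\le V_C^{\pi'}(\mu)+2\alpha D+K_BH^2\varepsilon^2.
$$

Hence any strictly safe policy with bounded $w$, however far it is from $\pi$, passes (6) once $\alpha$, and then $\varepsilon$ and $\zeta$, are small enough. Finally, we account for the sampling error in both the critic and the constraint.

**Theorem 4 (Finite samples).** *Let $\iota=\log(2|\Pi||\mathcal F|^3/\omega)$. With probability at least $1-\omega$, every $(\pi',\hat Q)\in\Pi\times\mathcal F$ with $\pi'\hat Q\ge0$ satisfies*

$$
V_C^{\pi'}(\mu)\le\hat L+\zeta+\frac{K}{(1-\gamma)^2}\Big(6\hat{\mathcal E}+8\mathcal E_{\mathcal F}+\frac{340\,\bar U^2\iota}{n}\Big).\tag{10}
$$

*On the same event, if $\hat Q=Q_\alpha$, then $\mathcal E_{\mathcal F}=0$ and $\hat{\mathcal E}\le54\bar U^2\iota/n$.*

By Hoeffding's inequality, $\zeta\le\sqrt{\log(2/\omega)/(2n)}$ with probability at least $1-\omega$. This is the only deviation term of order $n^{-1/2}$ in (10). It does not depend on the horizon, the weight or the two classes.

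Now apply both bounds in epoch $k$, conditionally on the past, with failure level $\omega/(2k(k+1))$ each. Suppose the initial policy is safe and step 3 uses a valid bound on $\mathcal E_{\mathcal F}$. A union bound then shows that, with probability at least $1-\omega$, every policy the algorithm runs has failure probability at most $\chi$.

## 5 Related Work

We group earlier guarantees by what they rely on.

**Relying on a small step.** Bound (1) descends from Kakade & Langford (2002), Schulman et al. (2015) and Achiam et al. (2017). Li et al. (2025) and Qi et al. (2026) give surrogate error bounds with better horizon dependence. These results use the old policy's advantage, so an error remains even when that advantage is exact. We use the fact that (4) backs up the new policy, and apply the identity of Kakade and Langford with the two policies exchanged.

**Relying on coverage or on a correct model class.** Liu et al. (2021) and Yu et al. (2024) keep every policy safe using tabular confidence sets. With function approximation, Bellman error is usually transferred to a new policy through a concentrability coefficient (Munos & Szepesvári, 2008). ATAC (Cheng et al., 2022) and its constrained extension (Wei et al., 2024) obtain safe improvement without coverage. They optimize adversarially over a class that must approximate the true critic beyond the data distribution, and their statistical error is of order $n^{-1/2}$. Theorem 1 applies to any single critic, however it was obtained, and measures its error only on the data. On the other hand, their classes need not represent the term $\alpha(w-1)$, and our Theorem 4 uses knowledge of $\pi$.

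**Relying on regularization.** Kumar et al. (2020) computed the exact fixed point of CQL, on which the first statement of Theorem 3 rests. Garg et al. (2023) point out that its penalty is a Pearson divergence. In contextual bandits, such a penalty absorbs a squared estimation error without coverage (Huang et al., 2025; Zhao et al., 2025), essentially because $(w-1)r-\alpha(w-1)^2\le r^2/(4\alpha)$. This is the closest precedent for Theorem 1, but in that setting the state distribution does not move. Liu (2026) studies multi-step KL-regularized offline RL with added pessimistic penalties.

The exponential transform in Lemma 1 is familiar from KL control (Todorov, 2006). The proof of Theorem 4 follows the standard route to fast rates through a Bernstein condition (Bartlett & Mendelson, 2006).

## 6 Discussion, Limitations, and Conclusion

We showed that, apart from the sampling error $\zeta$, the constraint violation of a CSC update is at most a multiple of the critic's excess loss. At long horizons, the worst-case multiple is $\Theta\big((e^{1/\alpha}-1)/(1-\gamma)^2\big)$.

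Bounds (1) and (2) charge for different things. For a tiny step and a badly fitted critic, (1) can be the smaller one. The approximation error $\mathcal E_{\mathcal F}$ is not directly observable, so the acceptance test needs a prior bound on it. This error includes the effect of capping the critic, and it is positive if $\pi'$ uses unsupported actions at visited states. We do not claim that the horizon dependence of the $1/n$ term is optimal. Our results concern the safety of each update and do not give a convergence rate for the reward.

## A Appendix: Proofs

### A.1 Proof of Lemma 1

Let $h(u)=u\log u-u+1\ge0$ for $u\ge0$. For $z\in\mathbb R$ and $\lambda>0$,

$$
uz\le h(u)+e^z-1,\qquad h(\lambda u)=h(\lambda)+\lambda h(u)+(u-1)\lambda\log\lambda.\tag{11}
$$

The first is Fenchel's inequality and the second follows by expansion. Also $h(u)\le(u-1)^2$ for all $u$, and $h(u)\le\frac12(u-1)^2$ for $u\ge1$. Hence $h(u)\le\frac12+\frac12(u-1)^2$ for all $u$.

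Let $w\in[0,\infty]$ be the ratio of the densities of $\pi'$ and $\pi$ with respect to $\pi+\pi'$, and let $\bar w=\min\{w,M\}$. Define the following functions of the state:

$$
\lambda=e^{y/\alpha},\qquad\eta=1-\pi\bar w,\qquad t=\pi\big[(\bar w-1)^2\big],\qquad k=\pi\big[h(\bar w)\big].
$$

The bounds on $h$ give

$$t-k\ge\max\{0,(t-1)/2\}.\tag{12}$$

We take

$$
f=\lambda\bar w-1,\qquad G=h(\lambda)+\lambda t+(H-1)\lambda(t-k),\qquad\Gamma=\mathbb E[G].
$$

All these functions are bounded, and $\|f\|_\infty\le Me^{B/\alpha}$.

**Lower bound on $\Gamma$.** Since $M\ge1$, we have $\tau=\pi[(1-\bar w)_+]\le\sqrt t$. By (12), and by (11) with $z=-\tau^2$,

$$G\ge h(\lambda)+\lambda\tau^2\ge1-e^{-\tau^2}\ge\tau^2/2.$$

**First inequality in (8).** The measure $\pi'-\bar w\pi$ is nonnegative, has mass $\eta$, and is carried by $\{\bar w=M\}$. Therefore

$$
\pi(\bar wx)\ge y-\eta\big(\gamma y+\alpha(M-1)\big),\qquad(\pi'-\pi)\bar w=t+(M-1)\eta.
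$$

Combining the two gives

$$
\pi(\bar wx)+\alpha(\pi'-\pi)\bar w\ge y+\alpha t-\gamma\eta y.\tag{13}
$$

Next apply Fenchel's inequality with $u=\lambda(s)\bar w(s,a)$ and $z=y(s')/\alpha$, and expand $h(\lambda\bar w)$ by (11). This yields

$$
\mathbb E[\lambda\bar w\,Py]\le\mathbb E\big[\alpha h(\lambda)+\alpha\lambda k-\eta\lambda y\big]+\alpha\,\mathbb E[P(\lambda-1)].\tag{14}
$$

Multiply (13) by $\lambda$, take expectations, and subtract $\gamma$ times (14). The terms in $\eta$ cancel, leaving

$$
\mathcal R_x(\lambda\bar w)\ge\mathbb E\big[\lambda y-\gamma\alpha h(\lambda)+\alpha\lambda(t-\gamma k)\big]-\gamma\alpha\,\mathbb E[P(\lambda-1)].
$$

Apply (3) to $\lambda-1$. We have $\lambda y-\alpha(\lambda-1)=\alpha h(\lambda)$, $\alpha(\lambda-1)\ge y$, and $G=h(\lambda)+H\lambda(t-\gamma k)$. It follows that

$$
H\,\mathcal R_x(\lambda\bar w)\ge\alpha\Gamma+y(\mu).
$$

Applying (3) to $y$ gives

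$$
H\,\mathcal R_x(1)=y(\mu)-H\,\mathbb E[(\pi'-\pi)x].\tag{15}
$$

Subtracting (15) from the preceding inequality proves the claim.

**Second inequality in (8).** Put $b=B/\alpha$, $\Lambda=(e^b-1)/b\ge1$ and $\sigma=\max\{1,b/H\}$, so that $\alpha K_B=\Lambda\sigma$. We show that $\pi(f^2)\le4\Lambda\sigma G$ at every state. Write $f=(\lambda-1)+\lambda(\bar w-1)$.

If $\lambda\le1$, then $h(\lambda)\ge(\lambda-1)^2/2$. Hence $\pi(f^2)\le2(\lambda-1)^2+2\lambda^2t\le4G$.

Now let $\lambda>1$ and $\ell=\log\lambda\le b$. Since $\eta\ge0$, we have $\pi(f^2)\le(\lambda-1)^2+\lambda^2t$. Concavity of the logarithm gives $h(\lambda)=\int_1^\lambda\log u\,du\ge(\lambda-1)\ell/2$. Also $(\lambda-1)/\ell\le\Lambda$. Thus

$$(\lambda-1)^2\le2\Lambda h(\lambda).$$

It remains to show that $\lambda^2t\le4\Lambda\sigma\,(G-h(\lambda)/2)$. With $q=\lambda/(\Lambda\sigma)$, this is equivalent to

$$
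\frac{(q-4)\,t}{4}\le\frac{h(\lambda)}{2\lambda}+(H-1)(t-k).\tag{16}
$$

This is clear if $q\le4$, so assume $q>4$. We have $\lambda/\Lambda\le\lambda\ell/(\lambda-1)\le1+\ell$ and $\ell/\sigma\le\min\{\ell,H\}$. Hence $q\le1+\min\{\ell,H\}$. In particular, $q-4\le H-1$ and $q-4\le\ell-1\le h(\lambda)/\lambda$. By (12), the right side of (16) is at least $(q-4)(\frac12+t-k)\ge(q-4)t/2$. ∎

### A.2 Proof of Theorem 1

Apply (3) to $V_C^{\pi'}$, and use $Q_C^{\pi'}=\mathcal BQ_C^{\pi'}$ and $V_C^\pi(\mu)=H\,\mathbb E[c]$. This gives the performance difference identity

$$V_C^{\pi'}(\mu)=V_C^\pi(\mu)+H\,\mathbb E[(\pi'-\pi)Q_C^{\pi'}].$$

For $x=Q_C^{\pi'}-\hat Q$, we therefore have

$$
V_C^{\pi'}(\mu)-L(\hat Q)=H\,\mathbb E[(\pi'-\pi)x].\tag{17}
$$

Moreover, $x-\gamma P\pi'x=\mathcal B\hat Q-\hat Q$. Expanding (4) shows that, for bounded $g$,

$$
\mathcal L(\hat Q)-\mathcal L(\hat Q+g)=\mathcal R_x(g)-\tfrac12\mathbb E[g^2].\tag{18}
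$$

Since $-U\le\pi'x\le1$ and $x\le1+U$, Lemma 1 applies with $B=1$ and $M=(1+\alpha+2U)/\alpha$. Take $g=f/(4KH)$. We have

$$KH=(e^{1/\alpha}-1)\max\{H,1/\alpha\}\ge(e^{1/\alpha}-1)\frac{1+\alpha}{2\alpha},\qquad\frac{e^{1/\alpha}}{e^{1/\alpha}-1}\le1+\alpha.$$

So $\|g\|_\infty\le\alpha M/2$, and hence $\|\hat Q+g\|_\infty\le\bar U$. Thus (18) is at most $\mathcal E$. Multiplying by $4KH^2$ and using the second inequality in (8),

$$
H\,\mathcal R_x(f)\le4KH^2\mathcal E+\frac{\mathbb E[f^2]}{8K}\le4KH^2\mathcal E+\frac{\alpha\Gamma}2.
$$

By the first inequality in (8), the quantity (17) is at most $4KH^2\mathcal E-\alpha\Gamma/2$. Since $\Gamma\ge\frac12\mathbb E[\tau^2]$, this proves (9). Finally, (6) implies $L(\hat Q)\le\chi+\zeta$. ∎

### A.3 Proof of Theorem 2

Take $\gamma\ge1-\alpha$, so that $K=e^{1/\alpha}-1$. Write $\mathrm{gap}=V_C^{\pi'}(\mu)-L(\hat Q)$. By (15) and (17),

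$$
\mathrm{gap}=V_C^{\pi'}(\mu)-\pi'\hat Q(\mu)-H\,\mathbb E[r].\tag{19}
$$

We first build an instance with $\pi'\hat Q\ge0$ and

$$
\mathrm{gap}>KH^2\varepsilon^2/50>0.\tag{20}
$$

Critics vanish at $\bot$. The action *stop* leads to $\bot$ without failure.

**The case $\alpha\le1/3$.** Let $\beta=1/\alpha-2\ge1$, $k=\lceil\sqrt H\rceil$ and $m=\lceil\alpha H\rceil$. The states are $1,\dots,k+m$, and episodes start at $k+m$. At $j\ge2$ the actions are *stop* and *go*, which leads to $j-1$. State $1$ has a single action, which fails.

The new policy always goes. The old policy goes with probability $1/(1+t_j)$, where

$$t_j=\beta/k\quad(j>m),\qquad t_j=\Big(\frac j{j-1}\Big)^2-1\quad(2\le j\le m).$$

Then $\pi'(w-1)=t_j$ at state $j$. Define $\hat Q$ recursively from (5) by prescribing the action-independent residuals

$$r_1=1,\qquad r_j=\alpha t_j\quad(2\le j\le m),\qquad r_j=0\quad(j>m).$$

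The values $v_j=\pi'\hat Q(j)$ obey $v_1=0$ and $v_j=\gamma v_{j-1}+\alpha t_j-r_j$. Hence $v_j=0$ for $j\le m$, and $0\le v_j\le\alpha\beta=1-2\alpha$ for $j>m$.

Let $\gamma\to1$. Then $V_C^{\pi'}(\mu)=\gamma^{k+m-1}\to e^{-\alpha}\ge1-\alpha$. The old policy reaches $j\le m$ with probability $(1+\beta/k)^{-k}(j/m)^2$. Since $jt_j\to2$ for the second formula for $t_j$,

$$
\begin{aligned}
H\,\mathbb E[r]&\le\frac{(1+\beta/k)^{-k}}{m^2}\Big(1+\alpha\sum_{j=2}^mj^2t_j\Big)\longrightarrow\alpha e^{-\beta},\\
H^2\varepsilon^2&\le\frac{H(1+\beta/k)^{-k}}{m^2}\Big(1+\alpha^2\sum_{j=2}^mj^2t_j^2\Big)\longrightarrow4\alpha e^{-\beta}.
\end{aligned}
$$

By (19), $\liminf\mathrm{gap}\ge\alpha(1-e^{-\beta})$. Therefore

$$
\liminf_{\gamma\to1}\frac{\mathrm{gap}}{H^2\varepsilon^2}\ge\frac{e^\beta-1}4\ge\frac{e^{-2}-e^{-3}}4\,e^{1/\alpha}>\frac K{50}.
$$

**The case $\alpha>1/3$.** At the initial state, the agent either stops or moves to a cost-free state $z$ with one action and a self-loop. It moves with probability $1/4$ under $\pi$ and $1/8$ under $\pi'$, so the Pearson divergence is $1/12$. Set $\hat Q(z)=4\alpha/(3\gamma)$, and define $\hat Q$ at the initial state by $r=0$. Then $\pi'\hat Q\ge0$, and

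$$\mathrm{gap}=\frac\alpha6-\frac\alpha{12}=\frac\alpha{12},\qquad H^2\varepsilon^2=\frac\gamma4\hat Q(z)^2=\frac{4\alpha^2}{9\gamma}.$$

Their ratio is $3\gamma/(16\alpha)$. By convexity, $K\le(e^3-1)/(3\alpha)<7/\alpha$. So (20) holds for $\gamma\ge3/4$.

**Meeting the constraints.** Fix an instance satisfying (20). Mix a small amount of $\pi$ into $\pi'$. Add a correspondingly small constant to $\hat Q$ away from $\bot$, to keep $\pi'\hat Q\ge0$. The KL divergence is now finite, and (20) persists by continuity. Let $V_0$, $L_0$, $\mathrm{gap}_0$ and $\varepsilon_0$ be the resulting values of $V_C^\pi(\mu)$, $L$, $\mathrm{gap}$ and $\varepsilon$.

Start in this instance with probability $\theta$. Otherwise start at a new state whose two actions fail and stop. There $\pi$ fails with probability $p$, $\pi'$ fails with probability $p+u$, and the critic has $r=0$. Choose $p$ and $u$ so that

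$$
\theta V_0+(1-\theta)p=\chi,\qquad u+\frac{\alpha u^2}{p(1-p)}=\frac{\theta(V_0-L_0)}{1-\theta}.
$$

For small $\theta$ there is a solution with $p=\chi+O(\theta)$ and $u=O(\theta)$. It gives $V_C^\pi(\mu)=L(\hat Q)=\chi$. By linearity in the initial distribution, $\varepsilon^2=\theta\varepsilon_0^2$, $\mathrm{gap}=\theta\,\mathrm{gap}_0-O(\theta^2)$, and the mean KL divergence is $O(\theta)$. Every sufficiently small $\theta$ therefore works. ∎

### A.4 Proof of Theorem 3

The function $Q_\alpha$ is the action value of $\pi'$ for the cost $c+\alpha(w-1)$. Since $\pi'(w-1)=\pi[(w-1)^2]\ge0$, we have $\pi'Q_\alpha\ge0$ and $\pi'Q_\alpha(\mu)=V_C^{\pi'}(\mu)+\alpha D$. Identity (19) with $r=0$ gives $L(Q_\alpha)=V_C^{\pi'}(\mu)+\alpha D$. The same statements hold with $2\alpha$ in place of $\alpha$.

Now take $x=\hat Q-Q_{2\alpha}$. Then $\pi'x\le B$ and

$$x-\gamma P\pi'x=\hat Q-\mathcal B\hat Q-2\alpha(w-1),$$

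so $\mathcal R_x(g)=-\mathbb E[gr]$. Lemma 1 with a large enough $M$, followed by the Cauchy–Schwarz inequality, gives

$$
L(\hat Q)-L(Q_{2\alpha})\le H\varepsilon\sqrt{4\alpha K_B\Gamma}-\alpha\Gamma\le K_BH^2\varepsilon^2.\qquad∎
$$

### A.5 Proof of Theorem 4

Let $\bar X$ be the mean of $n$ independent copies of $X$, and let $\nu>0$ satisfy $\nu|X|\le1$. We have $e^{-z}\le1-z+z^2$ for $|z|\le1$. Markov's inequality then shows that, with probability at least $1-e^{-\iota}$,

$$
\mathbb E X\le\bar X+\nu\,\mathbb E X^2+\frac{\iota}{\nu n}.\tag{21}
$$

We use (21) at most $2|\Pi||\mathcal F|^3$ times, so all instances hold together with probability at least $1-\omega$.

**The critic.** Fix $\pi'\in\Pi$ and $\hat Q,Q_1,Q_2\in\mathcal F$. Let $\mathcal E_j$ be the excess of $\mathcal L(Q_j)$ over the infimum in (7). Put $S=\mathcal E_1+\mathcal E_2$ and $g=Q_1-Q_2$. The identity

$$\mathcal L\big(\tfrac{Q_1+Q_2}2\big)=\tfrac12\mathcal L(Q_1)+\tfrac12\mathcal L(Q_2)-\tfrac18\mathbb E[g^2]$$

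gives $\mathbb E[g^2]\le4S$.

We also need to control $g$ under the actions of $\pi'$. Let $\phi=g^2/(2U)\in[0,2U]$. Since $\|Q_1+\phi\|_\infty\le\bar U$,

$$
\begin{aligned}
\mathcal E_1\ge\mathcal L(Q_1)-\mathcal L(Q_1+\phi)
&=\alpha\,\mathbb E[\pi'\phi]-\mathbb E\big[\phi\,(\alpha+Q_1-\mathcal B\hat Q+\phi/2)\big]\\
&\ge\alpha\,\mathbb E[\pi'\phi]-\bar U\,\mathbb E[\phi].
\end{aligned}
$$

Hence $\alpha\,\mathbb E[\pi'(g^2)]\le2U\mathcal E_1+\bar U\,\mathbb E[g^2]\le5\bar US$.

On one transition, the losses of $Q_1$ and $Q_2$ differ by

$$
X=-\alpha\,\pi'g(s)+g(s,a)\Big[\alpha+\tfrac12(Q_1+Q_2)(s,a)-c-\gamma\pi'\hat Q(s')\Big].
$$

The bracket is at most $\bar U$ in absolute value. So $|X|\le2\bar U^2$, $\mathbb EX=\mathcal E_1-\mathcal E_2$, and

$$\mathbb EX^2\le2\alpha^2\,\mathbb E[\pi'(g^2)]+2\bar U^2\,\mathbb E[g^2]\le18\bar U^2S.$$

With $\nu=1/(54\bar U^2)$, inequality (21) becomes

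$$
\tfrac23\mathcal E_1\le\tfrac43\mathcal E_2+\hat{\mathcal L}(Q_1)-\hat{\mathcal L}(Q_2)+54\bar U^2\iota/n.\tag{22}
$$

Take $Q_1=\hat Q$, and let $Q_2$ minimize $\mathcal L$ over $\mathcal F$. This gives

$$
\mathcal E\le\tfrac32\hat{\mathcal E}+2\mathcal E_{\mathcal F}+81\bar U^2\iota/n.\tag{23}
$$

If $\hat Q=Q_\alpha$, then $\hat Q$ minimizes $\mathcal L$, so $\mathcal E_{\mathcal F}=0$. In that case, taking $Q_2=\hat Q$ and letting $Q_1$ minimize $\hat{\mathcal L}$ in (22) gives $\hat{\mathcal E}\le54\bar U^2\iota/n$.

**The constraint.** Let $X=(\pi'-\pi)\hat Q(s)$, so that $|X|\le2U\tau(s)$. Take $\nu=1/(16KH\bar U^2)$. Since $K\ge1/\alpha$ and $\alpha\le\bar U$, we have $\nu|X|\le1$ and $H\nu\,\mathbb EX^2\le\frac\alpha4\mathbb E[\tau^2]$. By (21),

$$
L(\hat Q)\le\hat L+\zeta+\frac\alpha4\,\mathbb E[\tau^2]+16KH^2\bar U^2\iota/n.\tag{24}
$$

Substitute (23) and (24) into (9). The terms in $\tau$ cancel, and $4\cdot81+16=340$, which gives (10). ∎
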